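# On the necessity of Legendre LMI conditions over a range of delays: a bound on the degree in the delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work deals with linear systems with a single constant but uncertain delay. For each stable delay, the linear matrix inequalities (LMI) arising from the Bessel-Legendre inequality are known to be feasible at a large enough order. We ask how their solution must depend on the delay when a whole set of delays is to be certified. Constant matrices do not suffice: for a family of second-order systems, all stable on a fixed interval $[0,h_0]$, the largest interval $(0,\bar h]$ that they certify shrinks to zero, whatever the order. The main result is that a polynomial dependence of degree $2n_xn_z+2$ always suffices, where $n_x$ is the state dimension and $n_z$ the rank of the delayed matrix. Every compact set of stable delays is certified with this degree at a large enough order, which is not estimated. If the delayed matrix has rank one and the full state is projected, degree two suffices in every dimension. The proof replaces the delay Lyapunov matrix by a functional of Hermite type.

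*Key words:* Systems with time-delay; Delay-range stability; Lyapunov functionals; LMI; Hermite form.

## 1 Introduction

Delays in networks, actuators and transport processes are rarely known exactly, so stability has to be established for a set of delays. Lyapunov-Krasovskii functionals [9,12] suit this task, since one functional with a simple dependence on the delay may cover the whole set. Seuret and Gouaisbaut [17] introduced a hierarchy of linear matrix inequalities (LMI), indexed by a number $n$ of Legendre polynomials, with a delay-range variant using constant matrices. Sum-of-squares methods [14] allow a polynomial dependence on uncertain parameters. Both approaches give sufficient conditions.

For a fixed delay, Bajodek, Seuret and Gouaisbaut [5] proved a converse. By approximating the delay Lyapunov matrix, they showed that the Legendre LMI of a stable system are feasible at some order. The same matrix underlies the later tests and approximation schemes of [2,3,4,16], which also treat one delay at a time.

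On a compact set of positive stable delays, [5] and a theorem of Bliman [6] give a solution that is polynomial in the delay, with no control on its degree. The Lyapunov matrix is of little help here, because it is transcendental in the delay and unbounded near critical delays. Degree bounds exist for finite-dimensional systems [10,19], but they grow with the state dimension, which is infinite here. This leads to two questions.

- Can constant matrices certify an interval of stable delays, if the order is large enough?
- If not, is there a degree in the delay, known in advance, that always suffices?

The first answer is negative and the second is positive. The degree depends only on the dimensions. It does not depend on the size of the delay set, its number of components, or its distance to instability.

The construction starts from Hermite's quadratic form. Its use as a Lyapunov function is classical [13,18], and its extension to entire functions belongs to the theory of Bezoutians [15]. The new step is to carry it to the state space of a matrix delay system with a bounded degree in the delay. The final truncation uses an idea of [5]: a function of the difference of two variables is approximated by a polynomial in that difference.

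Section 2 recalls the LMI and shows the limitation of constant matrices. Section 3 proves the general bound, and Section 4 lowers it to two in the rank-one case. Section 5 gives analytic examples. Two technical proofs are placed in the appendices.

*Notations:* $\mathrm{He}(M)=M+M^*$, $D$ denotes differentiation, $H^k$ is the usual Sobolev space, and $\xi_t(\theta)=\xi(t+\theta)$. A bounded quadratic form on a Hilbert space is *compact* if it is continuous along weakly convergent sequences. It is *coercive* if it dominates a positive multiple of the squared norm. Degrees are always upper bounds.

## 2 Sufficient LMI conditions over a set of delays

### 2.1 System data

Consider the system

$$\dot x(t)=Ax(t)+A_dx(t-h),\qquad A_d=BC,\tag{1}$$

with $B,C^\top\in\mathbb R^{n_x\times n_z}$. In [5], $n_z$ is the rank of $A_d$. Here any factorization with $n_z\ge1$ is allowed, and $B=A_d$, $C=I$ is called the *full-state* factorization. Let $A_0=A+A_d$.

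**Definition 1.** A delay $h\ge0$ is *stable* if all roots of $\det(sI-A-A_de^{-sh})$ have negative real parts.

This is equivalent to global exponential stability [9]. If a stable delay exists, $A_0$ is invertible.

A *solution* is a pair $(x,z)$, with $z$ defined on $[-h,\infty)$, such that $\dot x=Ax+Bz(t-h)$ and $z=Cx$ for $t\ge0$. Its state consists of $x(t)$ and $u=z_t\in L_2(-h,0;\mathbb R^{n_z})$. To compare different delays, set for $h>0$ and $\sigma\in[0,1]$

$$v(\sigma)=\sqrt h\,u(h\sigma-h),\qquad \nu=\sqrt h\,v,\qquad w=u(-h).\tag{2}$$

Then $\|v\|=\|u\|$. We write

$$\psi=(x,v)\in\mathcal X=\mathbb R^{n_x}\times L_2(0,1;\mathbb R^{n_z}),\qquad y=(x,v,w)\in\mathcal Y=\mathcal X\times\mathbb R^{n_z}.$$

For $h=0$, we have $\nu=0$, and the solution attached to $\psi$ is $e^{A_0t}x$.

A state is *regular* if $u\in H^1$ and $u(0)=Cx$. Functionals are differentiated along solutions with regular states. For $h>0$, the corresponding triples $y$ are dense in $\mathcal Y$, and derivatives are extended to $\mathcal Y$ by continuity.

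### 2.2 Legendre LMI conditions

Let $l_k$ be the Legendre polynomials on $[0,1]$, with $l_k(1)=1$. Define $\ell_n=[l_0\ \cdots\ l_{n-1}]^\top\otimes I_{n_z}$, the matrix $\mathcal L_n$ by $\ell_n'=\mathcal L_n\ell_n$, and $\mathcal I_n=\mathrm{diag}(1,3,\dots,2n-1)$. With $\zeta_n=\int_0^1\ell_n\nu\,d\sigma$ and $\chi=(x,\zeta_n)$, the functional of [5] is

$$\mathcal V_n=\chi^\top\mathbf P\chi+\mathcal W,\qquad \mathcal W=\int_0^1v^\top(S+h\sigma R)v\,d\sigma,\tag{3}$$

where $\mathbf P$ is symmetric and $R,S\succ0$. Integration by parts gives

$$\dot{\mathcal W}=x^\top C^\top(S+hR)Cx-w^\top Sw-\int_0^1v^\top Rv\,d\sigma\tag{4}$$

and $\dot\chi=\mathbf A_n\chi+\mathbf B_nw$, where

$$\mathbf A_n=\begin{bmatrix}A&0\\ \ell_n(1)C&-\frac1h\mathcal L_n\end{bmatrix},\qquad \mathbf B_n=\begin{bmatrix}B\\-\ell_n(0)\end{bmatrix}.$$

Let $\Psi=\mathrm{diag}\big(C^\top(S+hR)C,\,-\frac1h\mathcal I_n\otimes R\big)$ and

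$$\Phi_n^+(h)=\mathbf P+\begin{bmatrix}0&0\\0&\frac1h\mathcal I_n\otimes S\end{bmatrix},\qquad 
\Phi_n^-(h)=\begin{bmatrix}\mathrm{He}(\mathbf P\mathbf A_n)+\Psi&\mathbf P\mathbf B_n\\ \mathbf B_n^\top\mathbf P&-S\end{bmatrix}.\tag{5}$$

Bessel's inequality gives

$$\chi^\top\mathbf P\chi+\int_0^1v^\top Sv\,d\sigma\ge\chi^\top\Phi_n^+\chi,\qquad 
\dot{\mathcal V}_n\le\begin{bmatrix}\chi\\w\end{bmatrix}^\top\Phi_n^-\begin{bmatrix}\chi\\w\end{bmatrix}.\tag{6}$$

Both are equalities when $v$ is a polynomial of degree less than $n$. The Lyapunov-Krasovskii theorem then yields the following result, for any factorization.

**Theorem 1 ([5, Theorem 2]).** *If $R,S\succ0$, $\Phi_n^+(h)\succ0$ and $\Phi_n^-(h)\prec0$, then the delay $h>0$ is stable.*

In the sequel, $R$ and $S$ are constant and $\mathbf P$ may depend on $h$.

**Definition 2.** A triple $(\mathbf P(\cdot),R,S)$ with $R,S\succ0$ *certifies* $\mathcal K\subset[0,\infty)$ at order $n$ if, for some $c>0$, $\pm\Phi_n^\pm(h)\succeq cI$ for all $h\in\mathcal K\setminus\{0\}$.

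### 2.3 Limitation of constant matrices

If $\mathbf P$ is constant, then $\Phi_n^+$ is affine and $\Phi_n^-$ is convex in $1/h$. The delays at which the LMI hold therefore form an interval, and two separate stability intervals cannot be certified together. The loss can also be arbitrarily large within one interval. Consider

$$\dot x(t)=(J-\alpha I)x(t)-K\big(x(t)-x(t-h)\big),\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad K=\begin{bmatrix}2&0\\0&-1\end{bmatrix},\tag{7}$$

with $B=K$ and $C=I$.

**Theorem 2.**

*(i) There exist $h_0,\alpha_0>0$ such that all delays in $[0,h_0]$ are stable for (7) whenever $0<\alpha\le\alpha_0$.*

*(ii) Let $\bar h>0$. For all sufficiently small $\alpha>0$, there is no order $n$ and no constant triple with $R,S\succ0$ such that $\Phi_n^-(h)\prec0$ on $(0,\bar h]$.*

*Proof:* See Appendix A. $\square$

## 3 Necessity over a set of delays: A bound on the degree

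From now on, $\mathcal K\subset[0,\infty)$ is a compact set of stable delays, with $\bar h=\max\mathcal K>0$. We first build a functional in the following class and then truncate it.

**Definition 3.** A functional $F$ is *algebraic of degree $d$* if

$$F=x^\top Px+2x^\top\!\int_0^1\!Q(\sigma)\nu(\sigma)d\sigma+\int_0^1\!\!\int_0^1\!\nu(\sigma)^\top\big[T_0(\sigma,\tau)+\mathrm{sgn}(\tau-\sigma)T_1(\sigma,\tau)\big]\nu(\tau)\,d\sigma d\tau,\tag{8}$$

where $P,Q,T_0,T_1$ are matrix polynomials in $(h,\sigma,\tau)$, of degree $d$ in $h$. The triple $(F,R,S)$ is *strict on $\mathcal K$* if, for some $c>0$ and all $h\in\mathcal K\setminus\{0\}$,

$$F+\int_0^1v^\top Sv\,d\sigma\ge c\|\psi\|^2,\qquad \dot F+\dot{\mathcal W}\le-c\|y\|^2.\tag{9}$$

Since $\nu=\sqrt h\,v$, an algebraic functional is a compact form on $\mathcal X$ and is norm-continuous in $h\ge0$. Uniform bounds will come from a parametric version of a classical lemma on quadratic forms (see [11]).

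**Lemma 1.** *Let $M_h,E_h,L_h$ be bounded quadratic forms on a Hilbert space, norm-continuous in $h\in\mathcal K$. Assume that:*

- *$M_h$ is compact;*
- *$E_h$ is weakly lower semicontinuous, and nonnegative where $M_h=0$;*
- *$L_h$ is a fixed coercive form plus a compact form;*
- *$L_h(y)>0$ whenever $y\ne0$ and $M_h(y)=E_h(y)=0$.*

*Then there exist $\mu,c>0$ such that $L_h(y)+\mu E_h(y)\ge c\|y\|^2$ whenever $h\in\mathcal K$ and $M_h(y)=0$.*

*Proof:* See Appendix B. $\square$

The construction has five steps, one per subsection.

**Step 1.** *To build a Hermite functional for the scalar equation that has the same characteristic function as (1).*

**Step 2.** *To express solutions of that equation through primitives of the state.*

**Step 3.** *To obtain a strict algebraic functional.*

**Step 4.** *To replace the sign function by its Legendre approximation.*

**Step 5.** *To conclude on the LMI.*

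### 3.1 A Hermite functional

Write

$$p(s,\delta)=\det(sI-A-\delta A_d)=\sum_{k=0}^rp_k(s)\delta^k,$$

where $r\ge\max(1,\operatorname{rank}A_d)$ is an integer and $p_r=0$ is allowed. The polynomial $p_0$ is monic of degree $n_x$, and the other $p_k$ have lower degree. For a scalar function $\varphi$ on $[-rh,0]$, let

$$a(\varphi)=\sum_{k=0}^r\big(p_k(D)\varphi\big)(-kh),\qquad b(\varphi)=\sum_{k=0}^r\big(p_k(-D)\varphi\big)\big((k-r)h\big).$$

The equation $a(\xi_t)=0$ is retarded and has the same characteristic function as (1). The equation $b(\xi_t)=0$ is its time reversal.

Define constants $\beta_{ij}^{kl}$ by

$$p_k(s)p_l(s')-p_l(-s)p_k(-s')=(s+s')\sum_{i,j=0}^{n_x-1}\beta^{kl}_{ij}s^is'^j.$$

This is possible because the left side vanishes at $s'=-s$. For $\varphi,\tilde\varphi\in H^{n_x}(-rh,0)$, set

$$\begin{aligned}H(\varphi,\tilde\varphi)=\sum_{k,l=0}^r\Big[&\int_{(k+l-r)h}^0\big(p_k(D)\varphi\big)(\theta-kh)\,\big(p_l(D)\tilde\varphi\big)(\theta-lh)\,d\theta\\&+\sum_{i,j}\beta_{ij}^{kl}\,\varphi^{(i)}\big((l-r)h\big)\,\tilde\varphi^{(j)}\big((k-r)h\big)\Big].\end{aligned}\tag{10}$$

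The integrals are oriented, and all arguments lie in $[-rh,0]$. With $\rho(\theta)=\theta+rh$ and $\varepsilon>0$, define

$$H(\varphi)=H(\varphi,\varphi),\qquad G(\varphi)=H(\varphi)+\varepsilon H(\varphi,\rho\varphi),\qquad b_1(\varphi)=b(\rho\varphi),$$

$$\Lambda(\varphi)=b(\varphi)^2+\varepsilon H(\varphi)+\varepsilon\,b(\varphi)b_1(\varphi).$$

Since $\rho(-rh)=0$, the expression $b_1$ involves only derivatives of order less than $n_x$. We use the norm

$$\|\varphi\|_h^2=\sum_{j<n_x}|\varphi^{(j)}(0)|^2+\int_{-rh}^0|\varphi^{(n_x)}|^2d\theta.$$

For $h=0$, the integrals vanish and $\varphi$ stands for its list of derivatives at $0$.

**Lemma 2.** *If $\xi$ is locally $H^{n_x}$ and $a(\xi_t)=0$ for almost all $t\ge0$, then, almost everywhere,*

$$\tfrac{d}{dt}H(\xi_t)=-b(\xi_t)^2,\qquad \tfrac d{dt}G(\xi_t)=-\Lambda(\xi_t).\tag{11}$$

*Proof:* Let $\xi,\tilde\xi$ be arbitrary, and differentiate the term $(k,l)$ of $H(\xi_t,\tilde\xi_t)$. The integral gives its integrand at the upper limit minus its integrand at the lower limit. By the definition of $\beta^{kl}_{ij}$, the second line gives the integrand at the lower limit minus

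$$\big(p_l(-D)\xi\big)\big(t+(l-r)h\big)\,\big(p_k(-D)\tilde\xi\big)\big(t+(k-r)h\big).$$

Summing over $k$ and $l$,

$$\tfrac d{dt}H(\xi_t,\tilde\xi_t)=a(\xi_t)a(\tilde\xi_t)-b(\xi_t)b(\tilde\xi_t).$$

The choice $\tilde\xi=\xi$ proves the first identity. Now take $\tilde\xi(t)=t\xi(t)$, so that $\rho\xi_t=\tilde\xi_t-(t-rh)\xi_t$. Then

$$\tfrac d{dt}H(\xi_t,\rho\xi_t)=-H(\xi_t)-b(\xi_t)b_1(\xi_t),$$

which proves the second. $\square$

**Lemma 3.** *There exist $\kappa,\varepsilon>0$ such that, for all $h\in\mathcal K$,*

$$H(\varphi)\ge\kappa\|\varphi\|_h^2,\qquad G(\varphi)\ge\tfrac\kappa2\|\varphi\|_h^2,\qquad \Lambda(\varphi)\ge\tfrac{\varepsilon\kappa}2\|\varphi\|_h^2.\tag{12}$$

*Here $\varphi\in H^{n_x}$ in the first two inequalities and $\varphi\in C^{n_x}$ in the third.*

*Proof:* Take as coordinates the derivatives $\varphi^{(j)}(0)$, $j<n_x$, and the function $g(\sigma)=\sqrt h\,\varphi^{(n_x)}(h\sigma)$ in $L_2(-r,0)$. Their Hilbert norm is $\|\varphi\|_h$.

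By Taylor's formula, for $j<n_x$, the map from these coordinates to $\varphi^{(j)}(h\,\cdot)\in C[-r,0]$ is compact and polynomial in $\sqrt h$. At $h=0$ it does not involve $g$. In (10), two derivatives of order $n_x$ are multiplied only when $k=l=0$. Hence $H$ equals $\|g\|^2$ plus a compact form that is norm-continuous in $h\ge0$.

We show that this form is positive on nonzero vectors. At $h=0$, it equals $\|g\|^2$ plus the form whose coefficients are those of

$$\frac{p(s,1)p(s',1)-p(-s,1)p(-s',1)}{s+s'}.$$

By Hermite's criterion [13], this last form is positive definite, because $p(s,1)$ is Hurwitz.

For $h>0$, let $\xi$ solve $a(\xi_t)=0$ with $\xi_0=\varphi$. The function $\xi$ and its first $n_x$ derivatives decay exponentially, so (11) gives

$$H(\varphi)=\int_0^\infty b(\xi_t)^2dt.$$

Suppose that this is zero. For $T>0$, the function $\eta(t)=\xi(T-rh-t)$ satisfies $a(\eta_t)=b(\xi_{T-t})=0$ on $[0,T]$. It thus solves the same stable equation. Its initial history is the mirror image of $\xi_T$, and its final history is the mirror image of $\varphi$. Hence $\|\varphi\|_{C^{n_x-1}}\le c_0\|\xi_T\|_{C^{n_x-1}}$, with $c_0$ independent of $T$. Letting $T\to\infty$ gives $\varphi=0$.

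Lemma 1 with $M=E=0$ now gives the first inequality. The same coordinates show that $|H(\varphi,\rho\varphi)|$ and $b_1(\varphi)^2$ are at most $c_1\|\varphi\|_h^2$, uniformly on $\mathcal K$. Since $\Lambda\ge\varepsilon H-\varepsilon^2b_1^2/4$, it suffices to take $\varepsilon\le\kappa/(2c_1)$. $\square$

For vector-valued functions, the forms $H$, $G$ and $\Lambda$ are summed over the components.

### 3.2 Primitives of the state

The functional $G$ needs a smooth history of length $rh$, whereas the state provides an $L_2$ history of length $h$. Smoothness is gained by integration. Starting from $X_0=x$ and $\nu_0=\nu$, define

$$X_{j+1}=A_0^{-1}\Big(X_j+B\!\int_0^1\!\nu_j\Big),\qquad z_{j+1}(\sigma)=CX_{j+1}-\int_\sigma^1\!\nu_j,\qquad \nu_{j+1}=hz_{j+1}.\tag{13}$$

**Lemma 4.** *Let $i,j\ge1$.*

*(i) Along a solution $(x,z)$, there are functions $Z_j$ on $[-h,\infty)$ with $z_j(\sigma)=Z_j(t+h\sigma-h)$. The pair $(X_j,Z_j)$ is a solution, and its derivative is $(X_{j-1},Z_{j-1})$, where $Z_0=z$.*

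*(ii) A constant bilinear form in $(X_i,z_i(0),z_i(1))$ and $(X_j,z_j(0),z_j(1))$ is algebraic of degree $i+j-2$. So is $\int_0^1\sigma^kz_i^\top Mz_j\,d\sigma$, for a constant matrix $M$ and an integer $k\ge0$. The functional $\int_0^1\sigma^k\nu^\top Mz_1\,d\sigma$ is algebraic of degree zero.*

*Proof:* (i) By induction, it suffices to treat $j=1$. Since $\int_0^1\nu=\int_{t-h}^tz$,

$$A_0\dot X_1=Ax+Bz(t-h)+B\big(Cx-z(t-h)\big)=A_0x.$$

Let $Z_1$ be the primitive of $z$ with $Z_1(0)=CX_1(0)$. Then $Z_1=CX_1$ for $t\ge0$, and $z_1$ is its history. Finally,

$$AX_1+BZ_1(t-h)=A_0X_1-B\int_0^1\nu=x=\dot X_1.$$

(ii) By induction and Fubini's theorem,

$$z_j(\sigma)=M_0(\sigma)x+\int_0^1M_1(\sigma,\tau)\nu(\tau)d\tau+\int_\sigma^1M_2(\sigma,\tau)\nu(\tau)d\tau,$$

with matrix polynomials of degree $j-1$ in $h$. The vector $X_j$ has a similar expression without the last term.

Substitution in the listed functionals gives polynomial kernels, with two exceptions. The integrated product of two terms $\int_\sigma^1$ gives a polynomial in $\tau$, $\tau'$ and $\min(\tau,\tau')$. The product of $\nu$ with such a term gives a polynomial times the indicator of $\tau>\sigma$. Both kernels are polynomial on each side of the diagonal, so they have the form (8). $\square$

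The missing length is gained by looking into the future of the solution. Prediction normally involves matrix exponentials, but applying $p_0(D)$ removes them. In the rest of this section, take

$$r=n_z,\qquad m=n_xn_z+1,\qquad N(s)=C\operatorname{adj}(sI-A)B.$$

The function $Z_m$ is of class $C^{rn_x}$. Define the $C^{n_x}$ function

$$\xi(t)=\big(p_0(D)^{r-1}Z_m\big)\big(t+(r-1)h\big),\qquad t\ge-rh.\tag{14}$$

**Lemma 5.** *For $h\ge0$, the function (14) satisfies $a(\xi_t)=0$ for $t\ge0$, and*

$$\xi(t-kh)=\big(p_0^kN^{r-1-k}\big)(D)\,Z_m(t),\qquad t\ge-h,\quad 0\le k\le r-1.\tag{15}$$

*Proof:* Apply $\operatorname{adj}(DI-A)$ to $(DI-A)X_m(t)=BZ_m(t-h)$. This gives

$$p_0(D)X_m(t)=\operatorname{adj}(DI-A)BZ_m(t-h),\qquad t\ge0.\tag{16}$$

Hence $p_0(D)Z_m(t+h)=N(D)Z_m(t)$ for $t\ge-h$, and iteration gives (15). For $t\ge0$, it follows that

$$a(\xi_t)=\Big(N^r+\sum_{k=1}^rp_kp_0^{k-1}N^{r-k}\Big)(D)\,Z_m(t-h).$$

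Since $\det(I-\delta N/p_0)=p/p_0$, the $r\times r$ matrix $N/p_0$ has characteristic polynomial $\sum_k(p_k/p_0)\lambda^{r-k}$. The Cayley-Hamilton identity, multiplied by $p_0^r$, shows that the polynomial in parentheses is zero. $\square$

### 3.3 Construction of a strict functional

**Lemma 6.** *For any $R,S\succ0$, there is an algebraic functional $F$ of degree $2m$ such that $(F,R,S)$ is strict on $\mathcal K$.*

*Proof:* *The main term.* Let $F_1=G(\xi_t)$, with $\xi$ given by (14) and $\varepsilon$ by Lemma 3. Split $[-rh,0]$ into $r$ intervals of length $h$. By (15), on each interval, the derivatives of $\xi_t$ up to order $n_x$ are combinations of $z_1(\sigma),\dots,z_m(\sigma)$ with constant coefficients.

The shifts in (10) are multiples of $h$, so both factors of each integrand are evaluated at the same $\sigma$. By Lemma 4, their products have degree $2m-2$. The factors $d\theta=h\,d\sigma$ and $\rho$ each add at most one. Thus $F_1$ is algebraic of degree $2m$. Its derivative $\dot F_1=-\Lambda(\xi_t)$ is also algebraic.

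Let $\mathcal N_h$ be the set of $\psi$ for which $\|\xi_0\|_h=0$. By (12), for all $h\in\mathcal K$, the forms $F_1$ and $-\dot F_1$ are nonnegative and can vanish only on $\mathcal N_h$.

*A correction on $\mathcal N_h$.* If $\psi\in\mathcal N_h$, then $\xi\equiv0$ by uniqueness. Thus $p_0(D)^{r-1}Z_m=0$, and (16) gives $p_0(D)^rX_m=0$. Moreover, $X_m$ decays, since $(X_m,Z_m)$ is a solution. Therefore $\pi(D)X_m=0$, where $\pi$ is the monic factor of $p_0^r$ that collects its roots with negative real part. This polynomial does not depend on $h$, and its exact degree $q$ is at most $m-1$.

Let $A_\pi$ be the companion matrix of $\pi$, and let $\Pi\succ0$ solve $\mathrm{He}(\Pi A_\pi)=-I$. Define

$$Y=(X_m,X_{m-1},\dots,X_{m-q+1}),\qquad F_2=Y^\top(\Pi\otimes I)Y,$$

with $F_2=0$ if $q=0$. Since $\dot Y=(X_{m-1},\dots,X_{m-q})$, both $F_2$ and $\dot F_2$ are algebraic of degree $2m-2$. On $\mathcal N_h$, we have $\dot F_2=-|Y|^2$. Also, $Y=0$ forces $X_m\equiv0$ there, so

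$$\psi\in\mathcal N_h\ \text{ and }\ Y=0\quad\Longrightarrow\quad x=0.\tag{17}$$

*The derivative.* Apply Lemma 1 on $\mathcal Y$ with $M=\dot F_1$, $E=-\dot F_2$ and $L=-\dot{\mathcal W}$. If $M=E=0$, then $x=0$ by (17), and (4) shows that $L(y)>0$ unless $y=0$. Hence, for some $\mu_2>0$, the form $-\dot{\mathcal W}-\mu_2\dot F_2$ is positive at every $y\neq0$ where $\dot F_1=0$.

Apply Lemma 1 again, with this form as $L$, with $M=0$ and with $E=-\dot F_1$. It provides $\mu_1>0$ such that $F=\mu_1F_1+\mu_2F_2$ satisfies the second inequality of (9).

*Positivity.* The form $F+\int_0^1v^\top Sv\,d\sigma$ is a sum of three nonnegative terms. By (17), it vanishes only at $\psi=0$. Lemma 1 on $\mathcal X$, with $M=E=0$, gives the first inequality of (9). $\square$

### 3.4 Legendre approximation

The only non-polynomial element of (8) is the sign function. It does not depend on $h$, so approximating it preserves the degree.

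**Lemma 7.** *Let $F$ be algebraic of degree $d$, let $R,S\succ0$, and let $(F,R,S)$ be strict on $\mathcal K$. For every large enough $n$, there is a polynomial $\mathbf P(h)$ of degree $d$ such that $(\mathbf P(\cdot),R,S)$ certifies $\mathcal K$ at order $n$.*

*Proof:* For $g\in L_2(-1,1)$, let

$$\mathcal E_g=\int_0^1\!\!\int_0^1g(\tau-\sigma)\,\nu(\sigma)^\top T_1(\sigma,\tau)\nu(\tau)\,d\sigma d\tau.$$

For regular states, $\partial_t\nu=\nu'/h$, $\nu(1)=hCx$ and $\nu(0)=hw$. Suppose first that $g$ is smooth, and integrate by parts in $\dot{\mathcal E}_g$. The terms in $g'$ cancel. What remains is

$$-\int_0^1\!\!\int_0^1g(\tau-\sigma)\,v(\sigma)^\top\big[(\partial_\sigma+\partial_\tau)T_1\big]v(\tau)\,d\sigma d\tau$$

and four boundary terms. One of them is

$$\sqrt h\,(Cx)^\top\int_0^1g(\tau-1)T_1(1,\tau)v(\tau)\,d\tau,$$

and the others are analogous, with $Cx$ or $w$ as boundary value. The identity extends to all $g\in L_2$ by continuity. The Cauchy-Schwarz inequality yields, uniformly for $0<h\le\bar h$,

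$$|\mathcal E_g|\le c_2\|g\|\,\|\psi\|^2,\qquad|\dot{\mathcal E}_g|\le c_2\|g\|\,\|y\|^2.$$

Replace $\mathrm{sgn}$ in (8) by a partial sum of its Legendre series on $[-1,1]$, with $L_2$ error at most $c/(2c_2)$. The new functional satisfies (9) with $c/2$, and all its kernels are polynomials.

Let $n$ exceed their degrees in $\sigma$ and in $\tau$. Expanding them on $l_0,\dots,l_{n-1}$ writes the functional as $\chi^\top\mathbf P(h)\chi$, with $\mathbf P$ symmetric and of degree $d$.

Finally, let $v$ be a polynomial of degree less than $n$. Then (6) holds with equalities, the vector $(x,\zeta_n,w)$ is arbitrary, and $\|v\|^2\ge|\zeta_n|^2/\bar h$. Therefore

$$\pm\Phi_n^\pm(h)\succeq\tfrac c2\min(1,1/\bar h)\,I.\qquad\square$$

### 3.5 Necessary LMI conditions

**Theorem 3.** *Let $\mathcal K\subset[0,\infty)$ be a compact set of stable delays of (1), and let $R,S\succ0$ be any constant matrices. For every large enough $n$, there is a symmetric matrix polynomial $\mathbf P(h)$ of degree at most*

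$$d^*=2n_xn_z+2$$

*such that $(\mathbf P(\cdot),R,S)$ certifies $\mathcal K$ at order $n$.*

*Proof:* Combine Lemmas 6 and 7, noting that $2m=d^*$. $\square$

The case $\mathcal K=\{h\}$ is the converse theorem [5, Theorem 4], which the proof does not use.

Since the degree is fixed, stability on an interval is characterized by a sequence of finite LMI indexed by $n$ alone. Let $\Theta(h)=[1\ h\ \cdots\ h^{d^*/2}]^\top\otimes I$, with an identity matrix of suitable size.

**Corollary 1.** *Let $0\le h_1<h_2$. All delays in $[h_1,h_2]$ are stable if and only if, for some $n$, there exist a symmetric polynomial $\mathbf P(h)$ of degree $d^*$ and constant matrices $R,S\succ0$ and $\Sigma_1^\pm,\Sigma_2^\pm\succeq0$ satisfying the two polynomial identities*

$$h\big(\pm\Phi_n^\pm(h)-I\big)=\Theta(h)^\top\big[(h-h_1)\Sigma_1^\pm+(h_2-h)\Sigma_2^\pm\big]\Theta(h).\tag{18}$$

*Proof:* The left sides are matrix polynomials of degree at most $d^*+1$, which is odd. By the matrix Markov-Lukács theorem [8], a symmetric polynomial of this degree is positive semidefinite on $[h_1,h_2]$ if and only if it has the form on the right. Necessity follows from Theorem 3 after scaling the triple.

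Conversely, Theorem 1 covers every $h>0$ in the interval. If $h_1=0$, evaluate $\Phi_n^-\preceq-I$ on the constant history $u\equiv Cx$, with $w=Cx$, and let $h\to0$. The leading $n_x\times n_x$ block $P$ of $\mathbf P(0)$ then satisfies $\mathrm{He}(PA_0)\preceq-I$. Since $\Phi_n^+\succeq I$ gives $P\succeq I$, the matrix $A_0$ is Hurwitz. $\square$

## 4 Necessity over a set of delays: Degree two in the rank-one case

When $A_d$ has rank one and the full state is projected, the derivatives needed by $G$ can be read from the components of the history. One primitive is then enough.

**Theorem 4.** *Assume that $A_d$ has rank one, and use the full-state factorization. Let $\mathcal K\subset[0,\infty)$ be a compact set of stable delays. For every large enough $n$, the set $\mathcal K$ is certified at order $n$ by constant matrices $R,S$ and*

$$\mathbf P(h)=\mathbf P^{(0)}+h\mathbf P^{(1)}+h^2\mathbf P^{(2)}.$$

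*Proof:* By Lemma 7, it suffices to construct a strict triple of degree two. Write $A_d=\mathsf b\mathsf c^\top$, and assume first that $(A,\mathsf b)$ is controllable. A change of basis preserves Definition 3, so we use the controllable canonical form. With components denoted by superscripts, $\dot x^i=x^{i+1}$ for $i<n_x$. We apply Section 3.1 with $r=1$, and choose $\varepsilon\in(0,1]$ below.

*Substitution.* Define the defect

$$e=\big(z^i-Z_1^{i+1}\big)_{i<n_x}.$$

It vanishes for $t\ge0$, because $(X_1,Z_1)$ is a solution. Write $\|e\|$ for the $L_2$ norm of its history, and $e_h=(w^i-z_1^{i+1}(0))_{i<n_x}$ for its delayed value.

If $e\equiv0$, then $\xi=Z_1^1$ satisfies $a(\xi_t)=0$ and

$$\xi^{(i-1)}=Z_1^i\quad(1\le i\le n_x),\qquad\xi^{(n_x)}=z^{n_x}.\tag{19}$$

For an arbitrary state, expand $H,G,b,b_1$ by Leibniz's rule and make the substitutions (19). Denote the results by $\hat H,\hat G,\hat b,\hat b_1$. By (10),

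$$\hat G=\int_{-h}^0\big[(1+\varepsilon\rho)f_0+\varepsilon f_1\big]d\theta+f_2,\tag{20}$$

and $\hat H$ is the value of $\hat G$ at $\varepsilon=0$. Here $f_0$ and $f_1$ are constant quadratic forms in $(Z_1(t+\theta),u^{n_x}(\theta))$. The square of $u^{n_x}$ occurs only in $f_0$, with coefficient one. The form $f_2$ depends on $(X_1,z_1(0))$ and is affine in $h$.

*Coercivity.* The form $\hat H+\|e\|^2$ equals $\|\psi\|^2$ plus a compact form that is norm-continuous in $h\ge0$. Suppose that $\|e\|=0$ and $\psi\ne0$.

If $h>0$, then $\hat H=H(\xi_0)$. This is positive by Lemma 3, because $\xi_0=0$ would give $u=0$ and $x=AX_1+A_dz_1(0)=0$. If $h=0$, then $v^i=0$ for $i<n_x$, and $\hat H$ is $\|v^{n_x}\|^2$ plus Hermite's form evaluated at $A_0^{-1}x$. This is also positive.

Lemma 1 with $M=0$ and $E=\|e\|^2$ gives $\lambda,\kappa>0$ such that

$$\hat H+\lambda\|e\|^2\ge\kappa\|\psi\|^2,\qquad h\in\mathcal K.\tag{21}$$

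*The functional.* For $\mu\ge\lambda$, let

$$\mathcal V=\hat G+\int_{-h}^0(\mu+\varepsilon\lambda\rho)\,|e(t+\theta)|^2d\theta.$$

By (20) and Lemma 4, $\mathcal V=F+\mathcal W$, where $F$ is algebraic of degree two and

$$S=\mathrm{diag}(\mu I_{n_x-1},1),\qquad R=\varepsilon\,\mathrm{diag}(\lambda I_{n_x-1},1).$$

The form $F+\int_0^1v^\top Sv\,d\sigma$ differs from $\hat H+\mu\|e\|^2$ by at most $c_3\varepsilon\|\psi\|^2$, with $c_3$ independent of $h$, $\varepsilon$ and $\mu$. By (21), the first inequality of (9) holds for small $\varepsilon$.

*Its derivative.* Consider

$$\Gamma=\tfrac d{dt}\hat G+\hat b^2+\varepsilon\hat H+\varepsilon\hat b\hat b_1.$$

By (20), the integrals in $\Gamma$ cancel. Since $x=AX_1+A_dz_1(0)$, it follows that $\Gamma$ is a quadratic form in $(X_1,z_1(0),w)$, with uniformly bounded coefficients.

Take any such data with $e_h=0$. Choose a smooth $\varphi$ whose derivatives of orders $0,\dots,n_x$ are $(X_1,x^{n_x})$ at $0$ and $(z_1(0),w^{n_x})$ at $-h$. The state $(x,u)$ with $u=(\varphi',\dots,\varphi^{(n_x)})$ is regular, produces these data, and has $e\equiv0$. Lemma 2 then gives $\Gamma=0$. Since $\Gamma$ vanishes whenever $e_h=0$, we have $|\Gamma|\le c_4|e_h|\,\|y\|$ in general.

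The last term of $\mathcal V$ has derivative $-\mu|e_h|^2-\varepsilon\lambda\|e\|^2$. Using (21),

$$\dot{\mathcal V}\le-\tfrac12\hat b^2-\varepsilon\kappa\|\psi\|^2+\tfrac{\varepsilon^2}2\hat b_1^2-\mu|e_h|^2+c_4|e_h|\,\|y\|.$$

Both $\hat b_1$ and $\hat b-(-1)^{n_x}w^{n_x}$ are uniformly bounded linear forms in $\psi$. In particular,

$$\|y\|^2\le c_5\big(\|\psi\|^2+\hat b^2+|e_h|^2\big).$$

Choosing first $\varepsilon$ small and then $\mu$ large gives the second inequality of (9).

*The uncontrollable case.* In a Kalman decomposition $x=(x_c,x_u)$, we have $\dot x_u=A_ux_u$ with $A_u$ Hurwitz. The controllable subsystem is stable on $\mathcal K$, so it has a functional $\mathcal V_c$ as above. Let

$$\mathcal V_u=x_u^\top P_ux_u+\int_0^1(1+h\sigma)|v_u|^2d\sigma,\qquad\mathrm{He}(P_uA_u)=-(2+\bar h)I.$$

Then $\dot{\mathcal V}_u\le-\|y_u\|^2$. The coupling changes only $\dot x_c$, so it adds at most $c_6\|y_c\|\,\|y_u\|$ to $\dot{\mathcal V}_c$. Hence $\mathcal V_c+\gamma\mathcal V_u$ gives a strict triple for large $\gamma$. $\square$

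**Remark 1.** The degrees in Theorems 3 and 4 are not claimed to be minimal. Theorem 2 and Example 2 below show that neither can be replaced by zero. The order $n$ depends on $\mathcal K$, and the compactness arguments give no estimate of it.

## 5 Examples

The following calculations are analytic.

**Example 1.** Take $A=1$ and $A_d=-2$, as in [5]. The stable delays are $[0,h^*)$, with $h^*=\pi/(3\sqrt3)$. The history of the first primitive is

$$\varphi(\theta)=2\int_{-h}^0u-x-\int_\theta^0u.$$

With $\varphi_0=\varphi(0)$ and $\varphi_h=\varphi(-h)$, formula (10) gives

$$H(\varphi)=\int_{-h}^0(u^2-3\varphi^2)\,d\theta-\varphi_0^2-\varphi_h^2+4\varphi_0\varphi_h,$$

$$H(\varphi,\rho\varphi)=\int_{-h}^0(\theta+h)(u^2-3\varphi^2)\,d\theta+\tfrac12(\varphi_0^2-\varphi_h^2)+h\varphi_0(2\varphi_h-\varphi_0).$$

For any $\bar h<h^*$ and small $\varepsilon$, the functional $H(\varphi)+\varepsilon H(\varphi,\rho\varphi)$ is valid on all of $(0,\bar h]$, with $S=1$ and $R=\varepsilon$.

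The coefficients of $H$ are integers, yet it detects the delay margin. For $\varphi(\theta)=\sin\big(\sqrt3(\theta+h/2)\big)$,

$$H(\varphi)=\sqrt3\sin(\sqrt3h)-6\sin^2(\sqrt3h/2),$$

which changes sign at $h^*$.

**Example 2.** Consider $\ddot\xi(t)+\xi(t)-\gamma\xi(t-h)=0$, with $0<\gamma<1$. Its stable delays [1,7] form the intervals

$$\frac{2k\pi}{\sqrt{1-\gamma}}<h<\frac{(2k+1)\pi}{\sqrt{1+\gamma}},\qquad k=0,1,\dots$$

The number of nonempty intervals tends to infinity as $\gamma\to0$. On all of them, the Hermite functional is given by the same expression,

$$H(\varphi)=\int_{-h}^0\big[(\varphi''+\varphi)^2-\gamma^2\varphi^2\big]d\theta-2\gamma\big(\varphi'(0)\varphi(-h)-\varphi(0)\varphi'(-h)\big).$$

By Section 2.3, constant matrices cannot certify delays from two different intervals. By Theorem 4, one quadratic matrix $\mathbf P(h)$ in the full-state LMI certifies any compact subset of their union, at a large enough order.

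## 6 Conclusions

This paper examined the converse theorem for the Legendre LMI when the delay ranges over a set. With constant matrices, the conservatism can be arbitrarily large at every order. With a polynomial matrix of degree $2n_xn_z+2$, it disappears at a large enough order on every compact set of stable delays, including sets that contain zero or have several components. Degree two suffices for the full-state LMI when the delayed matrix has rank one.

Two questions remain open. The first is the least sufficient degree, and in particular whether it must grow with the dimension. The second is an explicit estimate of the order.

## Appendix A. Proof of Theorem 2

*Item (i).* With $\gamma=1-e^{-sh}$, the characteristic function of (7) is

$$(s+\alpha+2\gamma)(s+\alpha-\gamma)+1.$$

Its roots in the closed right half-plane are uniformly bounded, since $|\gamma|\le2$ there. For small $(h,\alpha)$, they can therefore only be the analytic branch $s(h,\alpha)$ issued from the simple root $i$, or its conjugate.

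At $\alpha=0$, we have $s^2(1+\eta-2\eta^2)=-1$, where $\eta=\gamma/s=h-ih^2/2+O(h^3)$. Hence

$$\operatorname{Re}s(h,0)=-h^2/4+O(h^3).$$

Also, $\partial_\alpha s(0,0)=-1$. Thus $\operatorname{Re}s(h,\alpha)\le\operatorname{Re}s(h,0)-\alpha/2<0$ for small $h\ge0$ and small $\alpha>0$.

*Item (ii).* Suppose that a constant triple gives $\Phi_n^-\prec0$ on $(0,\bar h]$. Let $[P\ \ \mathbf Q]$ be the first block row of $\mathbf P$. As $h\to0$, the matrix $h\Phi_n^-$ tends to a negative semidefinite matrix whose first block row is $[0\ \ {-\mathbf Q\mathcal L_n}\ \ 0]$. Hence $\mathbf Q\mathcal L_n=0$. This means that $Q=\mathbf Q\ell_n(\sigma)$ is a constant $2\times2$ matrix, whatever the order.

Evaluate the Hermitian extension of (6) at $u(\theta)=e^{i\vartheta\theta/h}x$, with $\vartheta\ne0$. Then $\dot{\mathcal W}=0$. Also $\dot\zeta_n=(i\vartheta/h)\zeta_n$, so the last diagonal block of $\mathbf P$ contributes nothing. With $\gamma=1-e^{-i\vartheta}$, we obtain

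$$\mathrm{He}\Big[\Big(P+\frac{ih\bar\gamma}{\vartheta}Q^\top\Big)(J-\alpha I-\gamma K)+\gamma Q\Big]\prec0,\qquad 0<h\le\bar h.\tag{A.1}$$

This condition no longer involves $n$, and it forces $(P,Q)\ne0$.

Assume that (A.1) is feasible along a sequence $\alpha\to0$. Normalize $(P,Q)$ and pass to a limit. This gives a nonzero pair satisfying the nonstrict version of (A.1) with $\alpha=0$, for all $h\in[0,\bar h]$ and $\vartheta\neq0$.

We use the following fact. If $M$ is real symmetric and $\mathrm{He}(MJ)\preceq0$, then $M$ is a multiple of $I$. Indeed, $\mathrm{He}(MJ)$ has zero trace, so it vanishes, and $M$ commutes with $J$.

Take $h=0$ and $\vartheta\to0$. This gives $\mathrm{He}(PJ)\preceq0$, so $P=pI$. The inequality at $h=0$ becomes $\mathrm{He}[\gamma(Q-pK)]\preceq0$. Dividing by $|\vartheta|$ and letting $\vartheta\to0^\pm$ shows that $Q$ is symmetric.

Next take $h=\bar h$ and $\vartheta\to0$. This gives $\mathrm{He}(QJ)\preceq0$, so $Q=qI$. The inequality at $h=\bar h$ now reads

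$$2(1-\cos\vartheta)\Big(qI-pK+\frac{\bar hq}{\vartheta}\,iJ\Big)\preceq0.$$

Since $iJ$ is Hermitian and indefinite, letting $\vartheta\to0$ gives $q=0$. Since $K$ is indefinite, it follows that $p=0$. This contradicts the normalization. $\square$

## Appendix B. Proof of Lemma 1

Suppose that the conclusion fails. Then there are $h_j\in\mathcal K$ and unit vectors $y_j$ such that

$$M_{h_j}(y_j)=0,\qquad L_{h_j}(y_j)+jE_{h_j}(y_j)<1/j.$$

Since $L$ is bounded and $E_{h_j}(y_j)\ge0$, we have $E_{h_j}(y_j)\to0$ and $\limsup L_{h_j}(y_j)\le0$.

Along a subsequence, $h_j\to h$ and $y_j$ converges weakly to some $y$. Compactness gives $M_h(y)=0$. Lower semicontinuity then gives $E_h(y)=0$ and $L_h(y)\le0$, so $y=0$.

The compact part of $L_{h_j}(y_j)$ therefore tends to zero, while its coercive part stays above a positive constant. This contradicts $\limsup L_{h_j}(y_j)\le0$. $\square$

## References

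[1] C. Abdallah, P. Dorato, J. Benitez-Read and R. Byrne. Delayed positive feedback can stabilize oscillatory systems. *American Control Conference*, 1993.

[2] I. V. Aleksandrova. Delay Lyapunov matrix and the exponential test functions framework. arXiv:2612.07226, 2026.

[3] I. V. Alexandrova and A. I. Belov. Synthesis of discretized Lyapunov functional method and the Lyapunov matrix approach for linear time delay systems. *Automatica*, 171:111793, 2025.

[4] M. Bajodek, F. Gouaisbaut and A. Seuret. Necessary and sufficient stability condition for time-delay systems arising from Legendre approximation. *IEEE Transactions on Automatic Control*, 68:6262–6269, 2023.

[5] M. Bajodek, A. Seuret and F. Gouaisbaut. On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation. arXiv:2207.08423, 2022.

[6] P.-A. Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. *Systems & Control Letters*, 51, 2004.

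[7] K. L. Cooke and Z. Grossman. Discrete delay, distributed delay and stability switches. *Journal of Mathematical Analysis and Applications*, 86, 1982.

[8] H. Dette and W. J. Studden. Matrix measures, moment spaces and Favard's theorem for the interval [0,1] and [0,∞). *Linear Algebra and its Applications*, 345, 2002.

[9] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[10] D. Henrion, D. Arzelier, D. Peaucelle and J.-B. Lasserre. On parameter-dependent Lyapunov functions for robust stability of linear systems. *IEEE Conference on Decision and Control*, 2004.

[11] M. R. Hestenes. Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. *Pacific Journal of Mathematics*, 1, 1951.

[12] V. L. Kharitonov. *Time-Delay Systems: Lyapunov Functionals and Matrices*. Birkhäuser, 2013.

[13] P. C. Parks. A new proof of Hermite's stability criterion and a generalization of Orlando's formula. *International Journal of Control*, 26, 1977.

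[14] M. M. Peet, A. Papachristodoulou and S. Lall. Positive forms and stability of linear time-delay systems. *SIAM Journal on Control and Optimization*, 47, 2009.

[15] L. A. Sakhnovich. The operator Bezoutiant in the theory of the separation of roots of entire functions. *Functional Analysis and Its Applications*, 10, 1976.

[16] T. H. Scholl, V. Hagenmeyer and L. Gröll. What ODE-approximation schemes of time-delay systems reveal about Lyapunov-Krasovskii functionals. arXiv:2202.13122.

[17] A. Seuret and F. Gouaisbaut. Hierarchy of LMI conditions for the stability analysis of time-delay systems. *Systems & Control Letters*, 81, 2015.

[18] J. C. Willems and H. L. Trentelman. On quadratic differential forms. *SIAM Journal on Control and Optimization*, 36, 1998.

[19] X. Zhang, P. Tsiotras and T. Iwasaki. Lyapunov-based exact stability analysis and synthesis for linear single-parameter dependent systems. *International Journal of Control*, 83, 2010.
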